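# A Short Proof of Exponential Forgetting and Geometric Ergodicity in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a misspecified hidden Markov model with primitive transition matrices, Le Gland and Mevel proved that (i) the prediction filter and its gradient forget their initial values exponentially fast, and (ii) together with the state and the observation they form a geometrically ergodic Markov chain. We give a short self-contained proof, with the same rates. It rests on one inequality: filtering contracts the oscillation of every ratio of linear forms. The gradient is built from such ratios, so the same inequality controls it. As a by-product, the second moment assumption on the likelihood ratios is reduced to a first moment assumption.

**Key words.** HMM, Misspecified model, Prediction filter, Linear-fractional map, Exponential forgetting, Geometric ergodicity.

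## 1. Introduction

This paper gives a new proof of the results of Le Gland and Mevel [LM1] on the long time behavior of hidden Markov models (HMMs). We keep their model and most of their notation. Under a probability measure $\mathbf P_\bullet$:

- The hidden sequence $\{X_n\}$ is a Markov chain on $S=\{1,\dots,N\}$, with transition matrix $Q_\bullet=(q_\bullet^{i,j})$. We leave aside the trivial case $N=1$.
- Given the hidden path, the observations $Y_n\in\mathbb R^d$ are independent, and $Y_n$ has density $b_\bullet^{X_n}$ with respect to a $\sigma$-finite measure $\lambda$.

**Assumption A.** The matrix $Q_\bullet$ is primitive.

**Remark 1.1.** We use Assumption A only through the convergence theorem for finite Markov chains: there are $K_\bullet\ge1$ and $0<\rho_\bullet<1$ such that

$$\tfrac12\max_{i,i'}\sum_j|(Q_\bullet^n)^{i,j}-(Q_\bullet^n)^{i',j}|\le K_\bullet\rho_\bullet^n,\qquad n\ge1. \tag{1}$$

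We write $^*$ for transposition, $\|\cdot\|$ for the $L_1$-norm, $e_1,\dots,e_N$ for the canonical basis, and $e$ for its sum. Let $\mathscr P$ be the set of probability vectors on $S$, and $\Sigma=\{w\in\mathbb R^N:e^*w=0\}$. All functions are measurable.

The filter is computed from a stochastic matrix $Q$ and a vector $b=(b^i)$ of positive densities, which need not be the true ones. *Throughout, $Q$ is primitive with index $r$*, so that $Q^r$ is positive. With $B(y)=\operatorname{diag}(b^i(y))$, the prediction filter and its linear tangent are defined by

$$p_{n+1}=f[Y_n,p_n],\qquad f[y,p]=\frac{Q^*B(y)p}{b^*(y)p}, \tag{2}$$

$$w_{n+1}=F[Y_n,p_n,w_n],\qquad F[y,p,w]=Df[y,p]\,w+u[y,p]. \tag{3}$$

Here $(p_0,w_0)\in\mathscr P\times\Sigma$, $D$ is the Jacobian with respect to $p$, and $u$ takes values in $\Sigma$. When $u$ is the derivative of $f$ with respect to a parameter, (3) is the equation of the gradient of the filter.

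The results are as follows.

**Exponential forgetting.** Theorems 2.4 and 4.3 give the almost sure rate of [LM1, Theorems 2.2 and 4.6] for (2) and (3). They follow from nonasymptotic bounds, and do not require Assumption A.

**Geometric ergodicity.** Theorems 3.2 and 5.2 and their corollaries contain [LM1, Theorems 3.5 and 5.4, Corollaries 3.6 and 5.5], including the invariant distribution and the Poisson equation. For the tangent filter, we need only one moment of the likelihood ratios instead of two.

These proofs use no Lipschitz estimate for the solution maps. For completeness, Appendix A recovers the Lipschitz estimates of [LM1, Theorems 2.1 and 4.5], with the same constants.

The proof in [LM1] develops the method of Arapostathis and Marcus [AM]. It draws on several estimates for products of matrices and their tangent maps, from the companion paper [LM2]. The forgetting bound for primitive $Q$ was refined by Gerencsér, Michaletzky, and Molnár-Sáska [GMM]. More general state spaces were treated by Douc and Matias [DM] and by Tadić and Doucet [TD1], [TD2]. The last paper covers derivatives of any order, under a one-step mixing condition which here would force $r=1$.

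Several of our ingredients are known. The contraction of ratios by positive operators goes back to Birkhoff [B] and Hopf [H], and a related argument for HMMs to Baum and Petrie [BP]. Our proof of Theorem 2.2 is a geometric form of the Doeblin argument for smoothing kernels, see Del Moral and Guionnet [DG] and Cappé, Moulines, and Rydén [CMR, Section 4.3]. Formula (9) is a version of known representations of filter derivatives [CV], [DDS]. Proposition 3.4 condenses the telescoping argument of [LM1, Appendices A and C] into a linear recursion in $\mathbb R^N$. Invariant distributions are obtained by the usual iteration from the remote past, see Diaconis and Freedman [DF].

The main simplification concerns the tangent filter. The Jacobian of the filter is a weighted sum of chords, and we apply the contraction inequality *to the weights as well as to the chords*. This makes a Lipschitz estimate for the Jacobian unnecessary, and removes the squared likelihood ratios that such an estimate brings. One bound in conditional mean, inequality (12), then yields both forgetting and ergodicity.

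## 2. Exponential Forgetting for the Filter

Let $\varepsilon$ be the smallest positive entry of $Q$, and set

$$\delta(y)=\frac{\max_ib^i(y)}{\min_ib^i(y)},\qquad \Delta_{-1}=\min_i\int\delta^{-1}\,b_\bullet^i\,d\lambda,$$

$$R=\varepsilon^r\Delta_{-1}^{r-1},\qquad \rho_*=(1-R)^{1/r}.$$

Some row of $Q$ has two positive entries, since otherwise no power of $Q$ would be positive. Hence $0<R\le\varepsilon^r\le\frac12$.

We start all recursions at time $0$; other initial times are obtained by a shift. Fix a sequence $y_0,y_1,\dots$ in $\mathbb R^d$. Put $\delta_k=\delta(y_k)$ and $B_k=B(y_k)/\max_ib^i(y_k)$, so that the diagonal entries of $B_k$ lie in $[1/\delta_k,1]$. For $k\le n$, the solution map of (2) from time $k$ to time $n$ is

$$f_{k,n}(p)=\frac{M_{k,n}\,p}{e^*M_{k,n}\,p},\qquad M_{k,n}=Q^*B_{n-1}\cdots Q^*B_k,\qquad M_{n,n}=I.$$

Write $M_{k,k+r}=A_kB_k$. Entrywise, $A_k$ lies between $(Q^*)^r/(\delta_{k+1}\cdots\delta_{k+r-1})$ and $(Q^*)^r$. Therefore

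$$A_k\text{ has column sums at most }1\text{ and entries at least }\alpha_k=\frac{\varepsilon^r}{\delta_{k+1}\cdots\delta_{k+r-1}}. \tag{4}$$

A *block* is a set $\{l,\dots,l+r-1\}$ with $l$ a multiple of $r$. Let $\tau_{k,n}$ be the product of the factors $1-\alpha_l$ over the blocks contained in $\{k,\dots,n-1\}$. Empty products equal $1$. Each factor lies in $[1-\varepsilon^r,1]$, and only one block contains $k-1$. So for $1\le k\le n$,

$$\tau_{0,n}\le\tau_{0,k}\,\tau_{k,n}\le\tau_{0,k-1}\,\tau_{k,n}\le\frac{\tau_{0,n}}{1-\varepsilon^r}\le2\tau_{0,n}. \tag{5}$$

**Definition 2.1.** A map $\psi$ on $\mathscr P$ is *linear-fractional* if $\psi(p)=Gp/h^*p$, where $G$ is a real matrix with $N$ columns and $h$ is a positive vector. Its *oscillation* $\operatorname{osc}(\psi)$ is the diameter of $\psi(\mathscr P)$.

**Theorem 2.2.** *For every linear-fractional $\psi$ and all $k\le n$,*

$$\operatorname{osc}(\psi\circ f_{k,n})\le\tau_{k,n}\operatorname{osc}(\psi).$$

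*In particular, taking for $\psi$ the identity,*

$$\|f_{k,n}(p)-f_{k,n}(p')\|\le2\tau_{k,n},\qquad p,p'\in\mathscr P. \tag{6}$$

**Proof.** For $l\le m$, the map $\psi\circ f_{l,m}$ is again linear-fractional, and its oscillation is at most that of $\psi$. By composition, it suffices to show that $f_{l,l+r}$ gains the factor $1-\alpha_l$.

Choose $i$ with $h^i$ maximal. By (4), all entries of a point $x\in f_{l,l+r}(\mathscr P)$ are at least $\alpha_l$. In the convex combination

$$\psi(x)=\sum_j\frac{h^jx^j}{h^*x}\,\psi(e_j),$$

the weight of $\psi(e_i)$ is thus at least $x^i\ge\alpha_l$. Hence $\psi(x)$ belongs to the set $\alpha_l\psi(e_i)+(1-\alpha_l)\operatorname{conv}\psi(\mathscr P)$, whose diameter is $(1-\alpha_l)\operatorname{osc}(\psi)$. ∎

In probabilistic statements we take $y_k=Y_k$. We write $\mathbf E^X$ for the expectation given the hidden path. Our bounds on $\mathbf E^X$ hold for every such path.

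**Lemma 2.3.** *If, given the hidden path, $U\ge0$ is a function of at most $r+1$ consecutive observations, then*

$$\mathbf E^X[U\tau_{0,n}]\le8\rho_*^n\,\mathbf E^X[U].$$

**Proof.** The times of these observations meet at most two blocks. Bound the corresponding factors of $\tau_{0,n}$ by $1$. At least $n/r-3$ factors remain. They are conditionally independent of each other and of $U$, and each has conditional mean at most $1-R$. Finally, $(1-R)^{n/r-3}\le8\rho_*^n$. ∎

**Theorem 2.4.** *Any two solutions of* (2) *satisfy*

$$\limsup_{n\to\infty}\frac1n\log\|p_n-p_n'\|\le\frac1r\log(1-R),\qquad\mathbf P_\bullet\text{-a.s.}$$

**Proof.** By (6) and Lemma 2.3 with $U=1$, the series $\sum_n(n+1)^{-3}\rho_*^{-n}\|p_n-p_n'\|$ has finite expectation. Its terms are therefore almost surely bounded. ∎

## 3. Geometric Ergodicity of the Chain $\{X_n,Y_n,p_n\}$

Let $\Pi$ be the transition kernel of this chain on $E=S\times\mathbb R^d\times\mathscr P$, and let $\rho=\max(\rho_*,\rho_\bullet)$. The test functions are those of [LM1].

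**Definition 3.1.** A function $g$ on $E$ belongs to $L$ if there are finite numbers $\mathrm K(g^i,y)$ and $\mathrm{Lip}(g^i,y)$ such that

$$|g(i,y,p)|\le\mathrm K(g^i,y),\qquad|g(i,y,p)-g(i,y,p')|\le\mathrm{Lip}(g^i,y)\,\|p-p'\|,$$

and if, for the smallest such numbers,

$$\mathrm K(g)=\max_i\int\mathrm K(g^i,\cdot)\,b_\bullet^i\,d\lambda\quad\text{and}\quad\mathrm{Lip}(g)=\max_i\int\mathrm{Lip}(g^i,\cdot)\,b_\bullet^i\,d\lambda$$

are finite. We put $\|g\|_L=\mathrm K(g)+\mathrm{Lip}(g)$.

**Theorem 3.2.** *Under Assumption A, for all $g\in L$, $z,z'\in E$, and $n\ge1$,*

$$|\Pi^ng(z)-\Pi^ng(z')|\le64K_\bullet\|g\|_L\,n\rho^{n-1}. \tag{7}$$

**Corollary 3.3.** *Under Assumption A, the kernel $\Pi$ has a unique invariant probability distribution $\mu$. Every $g\in L$ is $\mu$-integrable,*

$$|\Pi^ng(z)-\mu(g)|\le64K_\bullet\|g\|_L\,n\rho^{n-1},\qquad z\in E,\ n\ge1,$$

*and the Poisson equation $V-\Pi V=g-\mu(g)$ has a solution.*

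**Proof.** Take a stationary version of $\{(X_n,Y_n)\}$ indexed by $\mathbb Z$. As $k\to-\infty$, the compact sets $f_{k,n}(\mathscr P)$ decrease. By stationarity, (6), and Lemma 2.3, their mean diameter is at most $16\rho_*^{n-k}$. They therefore shrink almost surely to a point $\bar p_n$.

This point is a fixed measurable function of $(Y_{n-1},Y_{n-2},\dots)$, and $\bar p_{n+1}=f[Y_n,\bar p_n]$. Thus $(X_n,Y_n,\bar p_n)$ is a stationary chain with kernel $\Pi$, and its marginal law $\mu$ is invariant. We have $\mu(|g|)\le\mathrm K(g)$, and integrating (7) against $\mu(dz')$ gives the estimate.

If $\mu'$ is invariant and $g$ is bounded and Lipschitz, then $\mu'(g)=\mu'(\Pi^ng)\to\mu(g)$ by bounded convergence. Hence $\mu'=\mu$. The uniformly convergent series $V=\sum_{n\ge0}[\Pi^ng-\mu(g)]$ solves the Poisson equation. ∎

Theorem 3.2 follows from the next proposition, which will serve again in Section 5. Consider any recursion $\xi_{n+1}=\Phi[Y_n,\xi_n]$, and let $\Pi$ be the kernel of $(X_n,Y_n,\xi_n)$. Let $g$ be a function for which all the expectations

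$$G_n(i,\xi)=\mathbf E_\bullet[g(X_n,Y_n,\xi_n)\mid X_0=i],\qquad\text{with }\xi_0=\xi,$$

converge absolutely.

**Proposition 3.4.** *Let Assumption A hold. Suppose that a point $o$, a function $W\ge0$, a number $\overline W\ge1$, and a nondecreasing sequence $(c_n)$ satisfy, for all $i$, $\xi$, and $n\ge0$,*

$$|G_0(i,o)|\le c_0,\qquad|G_n(i,\xi)-G_n(i,o)|\le c_n\rho^nW(\xi),\qquad\int W(\Phi[\cdot,o])\,b_\bullet^i\,d\lambda\le\overline W.$$

*Then for $z=(i,y,\xi)$, $z'=(i',y',\xi')$, and $n\ge0$,*

$$|\Pi^{n+1}g(z)-\Pi^{n+1}g(z')|\le c_n\rho^n\big[W(\Phi[y,\xi])+W(\Phi[y',\xi'])+2K_\bullet\overline W(n+1)\big].$$

**Proof.** Let $\gamma_n\in\mathbb R^N$ have entries $G_n(i,o)$. By the Markov property, $\Pi^{n+1}g(z)=\sum_jq_\bullet^{i,j}G_n(j,\Phi[y,\xi])$. Hence

$$|\Pi^{n+1}g(z)-(Q_\bullet\gamma_n)^i|\le c_n\rho^nW(\Phi[y,\xi]). \tag{8}$$

Take $\xi=o$ and integrate against $b_\bullet^i(y)\lambda(dy)$. This shows that

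$$\gamma_{n+1}=Q_\bullet\gamma_n+a_{n+1},\qquad\|a_{n+1}\|_\infty\le\overline Wc_n\rho^n.$$

With $a_0=\gamma_0$ we get $Q_\bullet\gamma_n=\sum_{k=0}^nQ_\bullet^{n+1-k}a_k$, where $\|a_k\|_\infty\le\overline Wc_n\rho^{k-1}$ for $0\le k\le n$. By (1), two entries of each summand differ by at most $2K_\bullet\overline Wc_n\rho^n$. Sum over $k$, and apply (8) at $z$ and at $z'$. ∎

**Proof of Theorem 3.2.** Fix $o\in\mathscr P$. By (6) and Lemma 2.3 with $U=\mathrm{Lip}(g^{X_n},Y_n)$,

$$|G_n(i,p)-G_n(i,o)|\le16\,\mathrm{Lip}(g)\,\rho_*^n.$$

Apply Proposition 3.4 with $\Phi=f$, $W=\overline W=1$, and $c_n=16\|g\|_L$. ∎

## 4. Exponential Forgetting for the Tangent Filter

**Assumption B.** For every $y$ there are finite numbers $\mathrm K(u,y)$ and $\mathrm{Lip}(u,y)$ such that, on $\mathscr P$,

$$\|u[y,p]\|\le\mathrm K(u,y),\qquad\|u[y,p]-u[y,p']\|\le\mathrm{Lip}(u,y)\,\|p-p'\|.$$

**Assumption C.** The following three numbers are finite:

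$$\Delta=\max_i\int\delta\,b_\bullet^i\,d\lambda,\qquad\mathrm K(u)=\max_i\int\mathrm K(u,\cdot)\,b_\bullet^i\,d\lambda,\qquad\mathrm{Lip}(u)=\max_i\int\mathrm{Lip}(u,\cdot)\,b_\bullet^i\,d\lambda.$$

The hypotheses of [LM1] are the same, except that $\Delta_2=\max_i\int\delta^2b_\bullet^i\,d\lambda$ must also be finite. We put

$$H_k=\varepsilon^{-r}\delta_k\cdots\delta_{k+r-1},\qquad\Gamma=\varepsilon^{-r}\Delta^r,\qquad\kappa=1+\mathrm K(u)+\mathrm{Lip}(u).$$

**Lemma 4.1.** *For $k\le n$, there are linear-fractional functions $\psi_{k,n}^j:\mathscr P\to(0,H_k]$ such that*

$$Df_{k,n}(p)\,v=\sum_jv^j\;\psi_{k,n}^j(p)\;\big[f_{k,n}(e_j)-f_{k,n}(p)\big]. \tag{9}$$

*Consequently, by* (6),

$$\|Df_{k,n}(p)\,v\|\le2H_k\,\tau_{k,n}\|v\|. \tag{10}$$

**Proof.** Let $h^*=e^*M_{k,n}$. The quotient rule gives (9) with $\psi_{k,n}^j(p)=h^j/h^*p=h^je^*p/h^*p$. It remains to check that $\max_jh^j\le H_k\min_jh^j$.

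If $n\ge k+r$, then $h^*$ is a positive combination of the rows of $A_kB_k$, whose entries lie in $[1/H_k,1]$ by (4). If $n<k+r$, then the entries of $h$ lie in $[(\delta_k\cdots\delta_{n-1})^{-1},1]$, because $e^*Q^*=e^*$. ∎

Consider two solutions of (2)–(3) driven by the same observations, and started from $(p,w)$ and $(p',w')$. We measure their distance by

$$d_n=\|w_n-w_n'\|+\|p_n-p_n'\|\,(1+\|w_n\|+\|w_n'\|).$$

Put $U_0=1+\|w\|+\|w'\|$, and $U_k=\mathrm K(u,y_{k-1})+\mathrm{Lip}(u,y_{k-1})$ for $k\ge1$.

**Theorem 4.2.** *Under Assumption B, for every sequence of observations and all $n\ge0$,*

$$d_n\le16\,\tau_{0,n}\sum_{k=0}^nH_kU_k. \tag{11}$$

*If Assumption C also holds, then*

$$\mathbf E^X[d_n]\le128\,\kappa\,\Gamma\,(1+\|w\|+\|w'\|)\,(n+1)\,\rho_*^n. \tag{12}$$

**Proof.** Put $v_0=w$ and $v_k=u[y_{k-1},p_{k-1}]$ for $k\ge1$. Iterating (3) and using the chain rule gives

$$w_n=\sum_{k=0}^nT_k,\qquad T_k=Df_{k,n}(p_k)\,v_k=\sum_jv_k^j\;\psi_{k,n}^j(p_k)\;\big[f_{k,n}(e_j)-p_n\big]. \tag{13}$$

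Primes denote the same quantities for the second solution. For $k\ge1$, Theorem 2.2, Lemma 4.1, and Assumption B give the following bounds on the three factors.

| Factor | Size | Difference between the two solutions |
|---|---|---|
| $v_k$ | $\mathrm K(u,y_{k-1})$ | $2\tau_{0,k-1}\,\mathrm{Lip}(u,y_{k-1})$ |
| $\psi_{k,n}^j(p_k)$ | $H_k$ | $\tau_{0,k}\,H_k$ |
| $f_{k,n}(e_j)-p_n$ | $2\tau_{k,n}$ | $2\tau_{0,n}$ |

The middle row is Theorem 2.2 applied to $\psi_{k,n}^j\circ f_{0,k}$. Changing one factor at a time, and using (5), we obtain

$$\begin{aligned}\|T_k-T_k'\|&\le H_k\big[4\tau_{0,k-1}\tau_{k,n}\,\mathrm{Lip}(u,y_{k-1})+2(\tau_{0,k}\tau_{k,n}+\tau_{0,n})\,\mathrm K(u,y_{k-1})\big]\\&\le8\,\tau_{0,n}H_kU_k.\end{aligned}$$

The last bound also holds for $k=0$, by (10). Again by (10),

$$1+\|w_n\|+\|w_n'\|\le4\sum_{k=0}^nH_kU_k. \tag{14}$$

Since $\|p_n-p_n'\|\le2\tau_{0,n}$, this proves (11).

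The variable $H_k$ depends on $Y_k,\dots,Y_{k+r-1}$, whereas $U_k$ depends only on $Y_{k-1}$, or is constant if $k=0$. Hence $\mathbf E^X[H_kU_k]\le\Gamma\kappa U_0$, and Lemma 2.3 applies to each term of (11). This gives (12). ∎

**Theorem 4.3.** *Under Assumptions B and C, for all $p,p'\in\mathscr P$ and $w,w'\in\Sigma$,*

$$\limsup_{n\to\infty}\frac1n\log\|w_n-w_n'\|\le\frac1r\log(1-R),\qquad\mathbf P_\bullet\text{-a.s.}$$

**Proof.** By (12), the series $\sum_n(n+1)^{-3}\rho_*^{-n}d_n$ has finite expectation, so its terms are almost surely bounded. ∎

## 5. Geometric Ergodicity of the Chain $\{X_n,Y_n,p_n,w_n\}$

Now $\Pi$ denotes the kernel of this chain on $E'=E\times\Sigma$. For $z=(i,y,p,w)$ we write $F(z)=F[y,p,w]$.

**Definition 5.1.** The class $L'$ and the norm $\|g\|_{L'}=\mathrm K(g)+\mathrm{Lip}(g)$ are defined as in Definition 3.1, from the inequalities

$$|g(i,y,p,w)|\le\mathrm K(g^i,y)\,(1+\|w\|),$$

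$$|g(i,y,p,w)-g(i,y,p',w')|\le\mathrm{Lip}(g^i,y)\big[\|w-w'\|+\|p-p'\|(1+\|w\|+\|w'\|)\big].$$

**Theorem 5.2.** *Under Assumptions A, B, and C, for all $g\in L'$, $z,z'\in E'$, and $n\ge1$,*

$$|\Pi^ng(z)-\Pi^ng(z')|\le C\,\Gamma\,\|g\|_{L'}\big[1+\|F(z)\|+\|F(z')\|\big]\,n^2\rho^{n-1}, \tag{15}$$

*where $C=512K_\bullet\kappa^2$.*

**Proof.** Take $\xi=(p,w)$, $\Phi=(f,F)$, and $o=(e_1,0)$. Given the hidden path, $Y_n$ is independent of the earlier observations, which determine $w_n$ and $d_n$. So the expectations $G_n$ converge absolutely by (14), and (12) gives

$$|G_n(i,\xi)-G_n(i,o)|\le128\,\kappa\,\Gamma\,\mathrm{Lip}(g)\,(1+\|w\|)\,(n+1)\rho_*^n.$$

Moreover, $\|F[y,e_1,0]\|\le\mathrm K(u,y)$. Apply Proposition 3.4 with $W(\xi)=1+\|w\|$, $\overline W=\kappa$, and $c_n=128\kappa\Gamma\|g\|_{L'}(n+1)$. ∎

**Corollary 5.3.** *Under the same assumptions, $\Pi$ has a unique invariant probability distribution $\mu$. Every $g\in L'$ is $\mu$-integrable,*

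$$|\Pi^ng(z)-\mu(g)|\le C\,\Gamma\,\|g\|_{L'}\Big[1+\|F(z)\|+\frac{16\,\Gamma\,\mathrm K(u)}{1-\rho_*}\Big]n^2\rho^{n-1},\qquad z\in E',\ n\ge1,$$

*and the Poisson equation $V-\Pi V=g-\mu(g)$ has a solution.*

**Proof.** With the stationary sequence constructed in the proof of Corollary 3.3, put

$$\bar w_n=\sum_{k\le n}Df_{k,n}(\bar p_k)\,u[Y_{k-1},\bar p_{k-1}].$$

By stationarity, (10), and Lemma 2.3, the term of index $k$ has mean norm at most

$$2\,\mathbf E_\bullet[H_0\,\mathrm K(u,Y_{-1})\,\tau_{0,n-k}]\le16\,\Gamma\,\mathrm K(u)\,\rho_*^{n-k}.$$

So the series converges absolutely almost surely, and $\mathbf E_\bullet\|\bar w_n\|\le16\Gamma\mathrm K(u)/(1-\rho_*)$. By the chain rule, $\bar w_{n+1}=F[Y_n,\bar p_n,\bar w_n]$. The law $\mu$ of $(X_0,Y_0,\bar p_0,\bar w_0)$ is therefore invariant.

Since $Y_0$ and $\bar w_0$ are independent given the hidden path, $\mu(|g|)\le\mathrm K(g)(1+\mathbf E_\bullet\|\bar w_0\|)$. Also $\mu(\|F\|)=\mathbf E_\bullet\|\bar w_1\|$. Integrating (15) against $\mu(dz')$ gives the estimate, and uniqueness follows as in Corollary 3.3.

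The series $V=\sum_{n\ge0}[\Pi^ng-\mu(g)]$ is dominated by $|g|$ plus a multiple of $1+\|F\|$. This bound is $\Pi(z,\cdot)$-integrable, by Definition 5.1 and by (14) with $n=1$. We may thus apply $\Pi$ term by term, which gives the Poisson equation. ∎

**Remark 5.4.** In place of $\Gamma n^2\rho^{n-1}$, the bound of [LM1, Theorem 5.4] has $\varepsilon^{-3r}\Delta_2^{3r/2}n(n-1)\rho^{n-2}$, to be read for $n\ge2$. Their Corollary 5.5 has a further factor $(1-\rho)^{-3}$. Both follow from the bounds above, since $n^2\le2n(n-1)$ and $\Gamma\le\Gamma^2\le\varepsilon^{-3r}\Delta_2^{3r/2}$.

The moment assumption is strictly weaker here. For the two densities $e^{-2|y|}$ and $\frac32e^{-3|y|}$ on $\mathbb R$, with $b=b_\bullet$, we have $\Delta<\infty$ and $\Delta_2=\infty$.

## Appendix A. Proof of the Lipschitz Estimates

The following estimates are not used above. They are the first inequality of Theorem 2.1 and Theorem 4.5 of [LM1], which are deduced there from [LM2]. The second inequality of their Theorem 2.1 is (6). We claim no novelty for this computation.

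Fix $n\ge1$, and replace $\delta_l$ by $1$ for $l\ge n$ in the definition of $H_k$. The proof of Lemma 4.1 is unaffected.

**Proposition A.1.** *We have $\|p_n-p_n'\|\le H_0\tau_{0,n}\|p-p'\|$. Under Assumption B,*

$$\begin{aligned}\|w_n-w_n'\|\le{}&\tfrac12(H_0^2+1)\,\tau_{0,n}\big[\|w-w'\|+\|p-p'\|(\|w\|+\|w'\|)\big]\\&+\frac{H_0\,\tau_{0,n}}{1-\varepsilon^r}\,\|p-p'\|\Big[\mathrm{Lip}(u,y_{n-1})+\sum_{k=1}^{n-1}\Big(H_k\,\mathrm{Lip}(u,y_{k-1})+\tfrac12(H_k^2-1)\,\mathrm K(u,y_{k-1})\Big)\Big].\end{aligned}$$

**Proof.** The positive and negative parts of $v\in\Sigma$ both have mass $\frac12\|v\|$. So for any vectors or scalars $a_j$,

$$\Big\|\sum_jv^ja_j\Big\|\le\tfrac12\|v\|\max_{i,j}\|a_i-a_j\|. \tag{16}$$

Rescale $M_{k,n}$ so that $h^*=e^*M_{k,n}$ has largest entry $1$. For $v\in\Sigma$ and $x\in\mathscr P$, formula (9) becomes

$$(h^*x)\,Df_{k,n}(x)\,v=\sum_jv^j\big[h^jf_{k,n}(e_j)+(1-h^j)f_{k,n}(x)\big].$$

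The brackets lie in the convex hull of $f_{k,n}(\mathscr P)$. Thus (6) and (16) give the first of the inequalities

$$\|Df_{k,n}(x)\,v\|\le H_k\tau_{k,n}\|v\|,\qquad\|p_k-p_k'\|\le H_0\tau_{0,k}\|p-p'\|,\qquad0\le k\le n. \tag{17}$$

The second follows by integrating the bound for $Df_{0,k}$ along the segment from $p$ to $p'$. This proves the first assertion.

Let $J=Df_{k,n}(p_k)$ and $J'=Df_{k,n}(p_k')$. The identity $(h^*x)Df_{k,n}(x)v=M_{k,n}v-(h^*v)f_{k,n}(x)$, used at $p_k$ and $p_k'$, yields

$$(h^*p_k')\,(J-J')v=(h^*v)(p_n'-p_n)+h^*(p_k'-p_k)\,Jv.$$

By (16), $|h^*s|\le\frac12(H_k-1)\|s\|\,h^*p_k'$ for every $s\in\Sigma$. Hence, for $v\in\Sigma$,

$$\|(J-J')v\|\le\tfrac12(H_k-1)\big[\|p_n-p_n'\|+H_k\tau_{k,n}\|p_k-p_k'\|\big]\|v\|. \tag{18}$$

Now use (13), with $T_k-T_k'=J(v_k-v_k')+(J-J')v_k'$. For $1\le k<n$, inequalities (17), (18), and (5) give

$$\|T_k-T_k'\|\le\frac{H_0\,\tau_{0,n}}{1-\varepsilon^r}\,\|p-p'\|\big[H_k\,\mathrm{Lip}(u,y_{k-1})+\tfrac12(H_k^2-1)\,\mathrm K(u,y_{k-1})\big].$$

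For $k=n$ we have $T_n-T_n'=v_n-v_n'$, so the bracket can be replaced by $\mathrm{Lip}(u,y_{n-1})$. For $k=0$, assume by symmetry that $\|w'\|\le\|w\|$. Then (17) and (18) give

$$\|T_0-T_0'\|\le H_0\tau_{0,n}\|w-w'\|+\tfrac12H_0(H_0-1)\,\tau_{0,n}\|p-p'\|(\|w\|+\|w'\|).$$

Both $H_0$ and $\frac12H_0(H_0-1)$ are at most $\frac12(H_0^2+1)$. Summing over $k$ completes the proof. ∎

## References

[AM] A. Arapostathis and S. I. Marcus. Analysis of an identification algorithm arising in the adaptive estimation of Markov chains. *Mathematics of Control, Signals, and Systems*, 3(1):1–29, 1990.

[BP] L. E. Baum and T. Petrie. Statistical inference for probabilistic functions of finite state Markov chains. *The Annals of Mathematical Statistics*, 37(6):1554–1563, 1966.

[B] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227, 1957.

[CMR] O. Cappé, E. Moulines, and T. Rydén. *Inference in Hidden Markov Models*. Springer, New York, 2005.

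[CV] P. Chigansky and R. van Handel. Model robustness of finite state nonlinear filtering over the infinite time horizon. *The Annals of Applied Probability*, 17(2):688–715, 2007.

[DDS] P. Del Moral, A. Doucet, and S. S. Singh. Uniform stability of a particle approximation of the optimal filter derivative. arXiv:1106.2525, 2011.

[DG] P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 37(2):155–194, 2001.

[DF] P. Diaconis and D. Freedman. Iterated random functions. *SIAM Review*, 41(1):45–76, 1999.

[DM] R. Douc and C. Matias. Asymptotics of the maximum likelihood estimator for general hidden Markov models. *Bernoulli*, 7(3):381–420, 2001.

[GMM] L. Gerencsér, G. Michaletzky, and G. Molnár-Sáska. An improved bound for the exponential stability of predictive filters of hidden Markov models. *Communications in Information and Systems*, 7(2):133–152, 2007.

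[H] E. Hopf. An inequality for positive linear integral operators. *Journal of Mathematics and Mechanics*, 12:683–692, 1963.

[LM1] F. Le Gland and L. Mevel. Exponential forgetting and geometric ergodicity in hidden Markov models. *Mathematics of Control, Signals, and Systems*, 13:63–93, 2000.

[LM2] F. Le Gland and L. Mevel. Basic properties of the projective product with application to products of column-allowable nonnegative matrices. *Mathematics of Control, Signals, and Systems*, 13:41–62, 2000.

[TD1] V. B. Tadić and A. Doucet. Exponential forgetting and geometric ergodicity for optimal filtering in general state-space models. *Stochastic Processes and their Applications*, 115(8):1408–1436, 2005.

[TD2] V. Z. B. Tadić and A. Doucet. Stability of optimal filter higher-order derivatives. arXiv:1806.09595, 2018.
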